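# Subquadratic High-Dimensional Complete-Linkage and the √2 Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete-Linkage builds a hierarchical clustering by repeatedly merging the two clusters whose farthest points are closest. For Single-Linkage, Average-Linkage and Ward's method, allowing each merge to be within a factor $\gamma$ of the best one gives subquadratic algorithms in high-dimensional Euclidean space, for every $\gamma>1$. Is the same true for Complete-Linkage?

We show that the answer depends on $\gamma$. For every $\gamma>\sqrt2$ and $\delta>0$, we compute an entire $\gamma$-approximate hierarchy, from any initial partition, in time $\widetilde O(nd+n^{1+1/(2\gamma^2-3)+\delta})$. The constant $\sqrt2$ is optimal for this task under the Orthogonal Vectors Hypothesis: for every $\gamma<\sqrt2$, a single merge requires almost quadratic time, even from a partition produced by exact Complete-Linkage. An algorithm that starts from singletons and chooses all of its own merges still requires almost quadratic time for $\gamma=\sqrt{5/3}\approx1.29$. The results extend to $\ell_p$ for $1\le p\le 2$, with $2^{1/p}$ in place of $\sqrt2$.

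## 1 Introduction

An agglomerative algorithm for Hierarchical Clustering (HC) starts with one cluster per data point and merges the two closest clusters until only one is left. The classical procedures differ in how they measure closeness. Single-Linkage takes the minimum distance between the two clusters, Average-Linkage takes the mean, and Ward's method takes the increase in squared error. Complete-Linkage takes the maximum,
$$D(A,B)=\max_{a\in A,\,b\in B}\|a-b\|.$$
It is the standard choice when clusters should have small diameter, and it is the default method of `hclust` in R.

The first merge of each procedure finds the closest pair of points. In high dimension this already takes almost quadratic time under the Strong Exponential Time Hypothesis (SETH) [13]. Abboud, Cohen-Addad and Houdrouge [1] therefore proposed *$\gamma$-approximate* merges, in which the distance of the merged pair is at most $\gamma$ times the smallest distance between two current clusters. They reduced approximate Average-Linkage and Ward's method to $\widetilde O(n)$ approximate nearest neighbor (ANN) queries, losing only a factor $1+\varepsilon$. The same was known for Single-Linkage [12] and was later shown for Centroid-Linkage [6]. Each of these four procedures can thus be run in subquadratic time for every $\gamma>1$.

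Complete-Linkage is missing from this list. Ward's method can summarize a cluster by its centroid, and Average-Linkage by a small sample. A maximum, however, may be decided by a single point, and by a different point for each other cluster. Is this only an obstacle to the known techniques, or is Complete-Linkage harder than nearest neighbor search?

### 1.1 Our Contribution

We show that it is harder, and we determine the factor at which approximate merging becomes subquadratic. Throughout, the distances between input points lie in $[1,\Delta]$, and $\widetilde O$ hides factors polylogarithmic in $n\Delta$. The Euclidean case is $p=2$.

**Theorem 1.1.** *Fix $p\in[1,2]$, $\gamma>2^{1/p}$ and $\delta>0$. Given $n$ points in $\ell_p^d$ and any partition of them, a randomized algorithm computes, with probability at least $1-1/n$, a sequence of $\gamma$-approximate Complete-Linkage merges that ends in a single cluster. Its running time is*
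$$\widetilde O\Big(nd+n^{1+\frac1{2\gamma^p-3}+\delta}\Big).$$

For example, a Euclidean $2$-approximation takes time about $n^{6/5}$. For comparison, data-dependent hashing [5] gives the exponent $1+1/(2\gamma^p-1)$ for the first merge alone. To our knowledge, no worst-case subquadratic guarantee had been published for Complete-Linkage in high dimension.

Our lower bounds assume the Orthogonal Vectors Hypothesis (OVH) for randomized algorithms, which follows from randomized SETH [17]. The first shows that the range of $\gamma$ in Theorem 1.1 is best possible, up to its endpoint.

**Theorem 1.2.** *Assume OVH, and fix $p\in[1,2]$, $1\le\gamma<2^{1/p}$ and $\delta>0$. No algorithm, given a partition of $n$ points in $\{0,1\}^{O(\log n)}$, finds one $\gamma$-approximate merge under $\ell_p$ in time $O(n^{2-\delta})$. This holds even if exact Complete-Linkage, started from singletons, passes through the given partition.*

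An algorithm that starts from singletons could try to use its slack to avoid such partitions. The second lower bound covers these algorithms too.

**Theorem 1.3.** *Assume OVH, and fix $p\in[1,2]$, $1\le\gamma\le(5/3)^{1/p}$ and $\delta>0$. No algorithm, given $n$ points in $\{0,1\}^{O(\log n)}$, outputs the tree of a $\gamma$-approximate Complete-Linkage execution from singletons under $\ell_p$ in time $O(n^{2-\delta})$.*

In particular, under OVH, Complete-Linkage has no reduction to ANN with loss $1+\varepsilon$ of the kind given in [1].

The algorithm has two parts. First, at each distance scale, $O(\log n)$ rounds of merging along a matching eliminate all close pairs of clusters, so no dynamic data structure is needed. Second, we find each matching by hashing. A cluster is represented by a weighted mean of its points, and the weights are recomputed whenever the center of its hash bucket moves. For a close pair, one of three things happens: we can certify a merge, we can move the center closer to one of the two clusters, or we can shrink the bucket while keeping the pair together.

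The lower bounds use the factor $\sqrt2$ between the distances of opposite and of orthogonal unit vectors. The main work is to force every approximate execution to assemble the clusters that encode the instance.

For executions from singletons, the range $\sqrt{5/3}<\gamma\le\sqrt2$ is not settled here. We do not claim that the exponent in Theorem 1.1 is optimal. Its hidden constants are large, and we report no experiments.

### 1.2 Related Works

The closest work is [1], from which we take the notion of approximation and the outer loop over geometrically increasing merge values. Bateni et al. [6] supplied the ANN structure for adaptive updates that those reductions need. Complete-Linkage can be approximated arbitrarily well in near-linear time in fixed dimension [14], and computed exactly in near-linear time on an explicit similarity graph [9]. Batches of merges at one scale are used for parallel Average-Linkage in [10].

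Abboud, Cohen-Addad and Klein [2] proved quadratic lower bounds in planar graph metrics for exact Complete-Linkage and for the closest pair of sets. Our bounds concern constant-factor approximation in normed spaces. For the bichromatic closest pair of points, almost quadratic hardness holds only as the approximation factor tends to $1$ [16].

Our hashing scheme follows the strategy of Andoni and Razenshteyn [5], who recenter on dense spherical caps and hash the remainder. We use Gaussian filters as in [4]. The new ingredients are the center-dependent representation of a set and the inequalities of Lemma 2.4. A fixed summary, the minimum enclosing ball, estimates $D(A,B)$ within $\sqrt3$, so the difficulty lies in getting down to $\sqrt2$.

We also use the observation of Goel, Indyk and Varadarajan [11] that the enclosing ball gives $\sqrt2$-approximate farthest neighbors, as well as the Frank–Wolfe method [7], random projections [8] and random Fourier features [15]. The contrast between opposite and orthogonal vectors also underlies the $\sqrt2$ streaming lower bound for diameter [3].

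### 1.3 On the Notion of Approximation

What does a guarantee on each merge say about the final tree? For Complete-Linkage there is an exact answer. The $\gamma$-approximate executions from singletons are precisely the exact executions, with arbitrary tie-breaking, on dissimilarities $d'$ that satisfy $\|x-y\|/\gamma\le d'(x,y)\le\|x-y\|$. Here $d'$ need not be a metric.

One direction is immediate. For the other, let $m_s$ be the smallest cluster distance before step $s$, which is nondecreasing in $s$. Put $d'(x,y)=\min(\|x-y\|,m_s)$, where $s$ is the step that joins $x$ and $y$. Under $d'$, the pair merged at step $s$ has distance $m_s$, and every other pair has distance at least $m_s$. Theorem 1.3 therefore rules out computing the Complete-Linkage tree of *any* such perturbation in truly subquadratic time.

## 2 A $\gamma$-Approximation of Complete-Linkage

All proofs for this section are in Appendices A.1–A.3. We work in the real RAM and assume that we can sample from standard continuous distributions.

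### 2.1 Preliminaries

A *matching* is a set of disjoint pairs of current clusters. It *covers scale $\tau$* if, whenever $A\ne B$ and $D(A,B)\le\tau$, at least one of $A,B$ is matched. The matched pairs themselves may be farther apart than $\tau$.

**Lemma 2.1.** *Repeat the following $\lceil2\log_2n\rceil$ times: take a matching that covers scale $\tau$ and merge its pairs. Afterwards, any two distinct clusters satisfy $D(A,B)>\tau$.*

The main task is therefore the following static problem.

**Proposition 2.2.** *Fix $c>1$, $\kappa\in(0,\frac12]$ and $\delta\in(0,1]$. Let $\rho=1/(2c^2-1)$ and $G=(c^2+1)(1+6\kappa)$. Given a partition of $n$ points in Euclidean space $\mathbb R^d$ and $f\in(0,1)$, we can compute in time $d\,n^{1+\rho+\delta}\log^{O(1)}(n/f)$ a matching whose pairs all satisfy $D(A,B)^2\le G$, and which covers scale $1$ with probability at least $1-f$.*

In Sections 2.2 and 2.3 the norm is Euclidean, and two clusters are *close* if $D(A,B)\le1$. A cluster in a close pair has diameter at most $2$. We pick a representative point in each cluster and ignore any cluster that has a point farther than $2$ from its representative. The remaining clusters have diameter at most $4$.

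### 2.2 Representing a Cluster Relative to a Center

Put $\lambda=1/c^2$ and $\alpha=1-\lambda$. Let $\xi\in(0,\kappa]$ be a constant, chosen in Section 2.3. For a probability distribution $\mu$ on a cluster $A$, let $m_\mu$ be its mean and let $V_\mu=\mathbb E_\mu\|a-m_\mu\|^2$. For a *center* $o\in\mathbb R^d$, define
$$\Phi_o(\mu)=V_\mu+\lambda\|m_\mu-o\|^2,\qquad F_A(o)=\max_\mu\Phi_o(\mu).$$
Then $0\le F_A(o)\le\max_{a\in A}\|a-o\|^2$. One can think of $F_A$ as a smoothed version of this upper bound.

Let $z_\mu=o+\alpha(m_\mu-o)$. We call $\mu$ a *witness* for $A$ at $o$ if
$$\max_{a\in A}\|a-z_\mu\|^2\le\mathbb E_\mu\|a-z_\mu\|^2+\xi=V_\mu+\lambda^2\|m_\mu-o\|^2+\xi.\tag{1}$$
A witness gives lower bounds on $D$ by averaging, and upper bounds through the ball in (1).

**Lemma 2.3.** *The mean and variance of a witness can be computed in time $O(|A|d/\xi^2)$. The same holds with $(\lambda,\alpha)$ replaced by $(0,1)$.*

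Given a witness $\mu$ for $A$, write
$$y_A=m_\mu-o,\qquad u_A=y_A/\|y_A\|,\qquad\varphi_A=\Phi_o(\mu).$$
If $y_A=0$, let $u_A$ be any unit vector. We call $A$ *central* if $\varphi_A\le\frac12+\kappa$.

**Lemma 2.4.** *Let $A$ and $B$ have witnesses at the same center $o$.*

- *(a) If both are central and $\langle u_A,u_B\rangle\ge-\kappa$, then $D(A,B)^2\le G$.*
- *(b) If they are close and neither is central, then $\langle u_A,u_B\rangle\ge\alpha$ and $\|y_A\|^2\ge2\alpha\kappa$.*
- *(c) If $v$ is a unit vector with $\langle y_A,v\rangle\ge\zeta>0$, then $F_A(o+\alpha\zeta v)\le F_A(o)+\xi-\alpha\lambda\zeta^2$.*

Only a bounded number of unit vectors can have all pairwise inner products below $-\kappa$. So (a) lets us match all but a few central clusters, and the rest can be handled one at a time. The following procedure extends a matching in this way.

**Match$(S,o)$**, for a set $S$ of clusters with witnesses at $o$:

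1. Scan the unmatched central clusters of $S$, keeping a list that is initially empty. If the current cluster $A$ has $\langle u_A,u_C\rangle\ge-\kappa$ for some listed $C$, match $A$ with $C$ and remove $C$ from the list. Otherwise add $A$ to the list.
2. For each listed $A$ that is still unmatched, compute the mean $m$ and variance $V$ of a witness for $A$ with $(\lambda,\alpha)=(0,1)$. If some unmatched $B\in S\setminus\{A\}$ satisfies $V+\max_{b\in B}\|b-m\|^2\le1$, match $A$ with one such $B$.

**Lemma 2.5.** *Match$(S,o)$ takes time $O(d\sum_{C\in S}|C|)$, and every pair it matches satisfies $D^2\le G$. If $A,B\in S$ are close and one of them is central, then at least one of them is matched when it ends.*

### 2.3 Finding a Matching

A *bucket* is a triple $(S,T,o)$, where $S$ is a set of clusters, $T\subseteq S$ is a nonempty set of *active* clusters, and $o$ is a center. Matched clusters stay in their buckets, so the evolution of the buckets does not depend on the matching.

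Lemma 2.6 below supplies constants $\theta,t,r$. Set
$$\eta=\theta^2/2,\quad s=\lceil e^{t^2}\rceil,\quad J=\lfloor e^{t^2/2}/4\rfloor,\quad\zeta=\eta\sqrt{2\alpha\kappa},\quad\xi=\alpha\lambda\zeta^2/2.$$
Note that $\xi\le\kappa$. A bucket supports two operations.

**Move.** Pick $C\in T$ uniformly at random, and replace $o$ by $o+\alpha\zeta u_C$.

**Split.**

1. Pick $s$ *pivots* independently and uniformly from $T$. Remove from $T$ every $C$ such that $\langle u_C,u_{C'}\rangle\ge\eta$ for some pivot $C'$.
2. Draw independent standard Gaussian vectors $g_1,\dots,g_J$. Say that $g_j$ *accepts* $C$ if $\langle g_j,u_C\rangle\ge t$. Let $S_j$ consist of the clusters of $S$ whose first accepting vector is $g_j$.
3. Replace the bucket by the buckets $(S_j,T\cap S_j,o)$ for which $T\cap S_j\neq\emptyset$.

Call $A\in T$ *crowded* if at least $|T|/(4s)$ clusters $C\in T$, counting $A$ itself, satisfy $\langle u_A,u_C\rangle\ge\eta$. Move makes progress for crowded clusters, and Split for the others.

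**Lemma 2.6.** *There are constants $\theta,r\in(0,1)$ and $t$, depending only on $c$ and $\delta$, with the following property. Suppose that $A\in T$ is not crowded, $B\in S$, and $\langle u_A,u_B\rangle\ge\alpha$. With probability at least $2r^{\rho+\delta/2}$, Split creates a bucket that contains $A$ and $B$, in which $A$ is active, and which has at most $r|T|$ active clusters.*

Choose a constant $\omega\ge2$ with $1-1/\omega\ge2^{-\delta/2}$. Let $K=\lceil(4\omega+2)^2/\xi\rceil$ and $h=\lceil\log_{1/r}n\rceil$.

**One trial:**

1. Draw $\lceil\log_2n\rceil$ independent hash functions $x\mapsto\lfloor(\langle g,x\rangle+U)/\omega\rfloor$, with $g$ standard Gaussian and $U$ uniform in $[0,\omega)$. Group together the clusters whose representatives agree on all of them. Each group $S$ becomes a bucket $(S,S,o)$, where $o$ is the representative of one of its clusters.
2. For $K+h+1$ rounds, do the following in every bucket $(S,T,o)$:
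   - (a) Compute a witness at $o$ for every cluster of $S$, and run Match$(S,o)$.
   - (b) Perform Move or Split, each with probability $1/2$.

A trial *serves* a close pair if at some step 2(a) both clusters lie in the same bucket and one of them is central.

**Lemma 2.7.** *A trial serves any fixed close pair with probability $\Omega(n^{-\rho-\delta})$.*

The algorithm of Proposition 2.2 runs $O(n^{\rho+\delta}\log(n/f))$ independent trials, all extending the same matching.

### 2.4 The Main Algorithm

The following standard embedding reduces the dimension and handles $p<2$. Let $\mathcal I=\{(1+\varepsilon)^i:0\le i\le\lceil\log_{1+\varepsilon}\Delta\rceil\}$.

**Lemma 2.8.** *Fix $G$ and a sufficiently small constant $\varepsilon>0$. In time $\widetilde O(nd)$ we can compute maps $\psi_\tau$, for $\tau\in\mathcal I$, from the input points to Euclidean space of dimension $O(\log(n\Delta))$, such that the following holds with probability at least $1-1/(2n)$. For all $\tau\in\mathcal I$ and all input points $x,y$:*

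- *if $\|x-y\|_p\le\tau$, then $\|\psi_\tau(x)-\psi_\tau(y)\|_2\le1$;*
- *if $\|\psi_\tau(x)-\psi_\tau(y)\|_2^2\le G$, then $\|x-y\|_p^p\le(G+O(\varepsilon))\tau^p$.*

The complete algorithm is as follows.

1. Compute the maps $\psi_\tau$.
2. For each $\tau\in\mathcal I$ in increasing order, repeat $\lceil2\log_2n\rceil$ times:
   - (a) Apply Proposition 2.2, with fresh randomness, to the images of the current clusters under $\psi_\tau$.
   - (b) Merge the matched pairs, in any order.

## 3 Hardness of Approximating Complete-Linkage

All proofs for this section are in Appendix A.4.

### 3.1 Preliminaries

An Orthogonal Vectors instance consists of $N$ vectors in $\{0,1\}^{C\log N}$, each marked left or right. The question is whether some left vector is orthogonal to some right vector. OVH states that for every $\delta>0$ there is a $C$ for which no bounded-error algorithm answers this in time $O(N^{2-\delta})$.

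Number the vectors $1,\dots,N$ and give them distinct codes $b_i\in\{\pm1\}^{\lceil\log_2N\rceil}$. If vector $i$ is $x$, define its *pattern* $\sigma_i\in\{-1,0,1\}^k$, where $k=O(\log N)$, by
$$\sigma_i=(x,b_i,0)\ \text{ if $x$ is left},\qquad\sigma_i=(-x,0,b_i)\ \text{ if $x$ is right}.$$
If $i,j$ form an orthogonal left–right pair, their patterns have disjoint supports, and we call them *compatible*. For any other $i\ne j$, some coordinate is $+1$ in one pattern and $-1$ in the other, and we say that they *conflict*.

### 3.2 The Construction

The parameters are constants $L$, $\beta>0$ and $0=W_0<W_1<\dots<W_L=1$. Define disjoint sets of names by $Q_L=\{*\}$ and $Q_{l-1}=[k]\times Q_l\times Q_l$.

For each $i$ we build a tree whose level-$l$ nodes have names in $Q_l$. Its root is $*$. A node $q$ at level $l\ge1$ has the following children, for all $a\in[k]$ and $q'\in Q_l$:

- the node $(a,q,q')$, with sign $+1$, if $\sigma_i(a)=+1$;
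- the node $(a,q',q)$, with sign $-1$, if $\sigma_i(a)=-1$.

Within one tree a name determines its parent, so no name occurs twice.

Take orthonormal vectors $f_i$, one for each tree, and $e_q$, one for each name. Consider a leaf of tree $i$ whose path toward the root has nodes $q_0,\dots,q_{L-1}$, with signs $s_0,\dots,s_{L-1}$. Map it to the point
$$\sqrt{\beta/2}\;f_i+\sum_{l=0}^{L-1}s_l\sqrt{(W_{l+1}-W_l)/2}\;e_{q_l}.\tag{2}$$
The points of tree $i$ form *group $i$*, and the points below a level-$l$ node form an *$l$-block*. Since $|Q_0|=k^{2^L-1}$, the number of points satisfies $N\le n\le N\log^{O(1)}N$.

**Lemma 3.1.**

- *(a) Two points of one group whose lowest common ancestor has level $l$ are at squared distance $W_l$.*
- *(b) Any two points of compatible groups are at squared distance $\beta+1$.*
- *(c) Any two $l$-blocks $X,Y$ of conflicting groups satisfy $D(X,Y)^2\ge\beta+2W_l$.*

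**Lemma 3.2.** *For every constant $\varepsilon>0$, the points can be mapped to $\{0,1\}^{O(\log n)}$ in time $n\log^{O(1)}n$ so that, with probability at least $1-1/n$, all Hamming distances, after a common rescaling, are within $\pm\varepsilon$ of the original squared distances.*

On the cube, $\|x-y\|_p^p$ is the Hamming distance. Define the *value* of a pair of clusters as the largest rescaled Hamming distance between them. A merge is then $\gamma$-approximate exactly when its value is at most $\gamma^p$ times the smallest value.

### 3.3 Forcing the Merges

**Lemma 3.3.** *Let $\Gamma\ge1$, and suppose that*
$$W_{l+2}>\Gamma W_{l+1}\quad(0\le l\le L-2),\qquad\beta+2W_l>\Gamma W_{l+1}\quad(0\le l\le L-1).\tag{3}$$
*If $\varepsilon$ is small enough, then every $\Gamma^{1/p}$-approximate execution from singletons does one of two things: it reaches the partition into groups, or its first merge across groups joins two compatible groups. If also $\beta+1>\Gamma$, it reaches the partition into groups.*

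Theorem 1.2 follows by taking $\Gamma=1$, many levels and a small $\beta$. Theorem 1.3 follows by taking $\Gamma=5/3$ and three levels.

## A Missing Proofs and Details

### A.1 Proofs for matchings and witnesses

*Proof of Lemma 2.1.* Suppose that two final clusters $X\ne Y$ satisfy $D(X,Y)\le\tau$. Let $x_i$ and $y_i$ count the clusters contained in $X$ and in $Y$ after $i$ repetitions.

Every cluster inside $X$ is within $\tau$ of every cluster inside $Y$. A matching that covers scale $\tau$ therefore matches all the clusters inside $X$ or all the clusters inside $Y$. A cluster inside $X$ can only be matched to another cluster inside $X$, because $X$ is itself a later cluster, and likewise for $Y$.

Thus each repetition halves one of the two counts and does not increase the other. Since $x_0y_0<n^2$, the final product is less than $1$, a contradiction. ∎

*Proof of Lemma 2.3.* We have $\Phi_o(\nu)=\mathbb E_\nu\|a-o\|^2-\alpha\|m_\nu-o\|^2$. Expanding squares gives, for all distributions $\mu,\nu$ on $A$,
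$$\Phi_o(\nu)-\Phi_o(\mu)=\mathbb E_\nu\|a-z_\mu\|^2-\mathbb E_\mu\|a-z_\mu\|^2-\alpha\|m_\nu-m_\mu\|^2.\tag{4}$$

Start with $\mu$ concentrated on the point of $A$ farthest from $o$. As $A$ has diameter at most $4$, we have $\Phi_o(\mu)\ge F_A(o)-16$. While some point $a$ violates (1), replace $\mu$ by $(1-x)\mu+x\mathbf 1_a$, where $x=\xi/32$. By (4), this increases $\Phi_o$ by at least $x\xi-16x^2=\xi^2/64$.

There are therefore $O(1/\xi^2)$ iterations, each taking time $O(|A|d)$. The argument applies to every $\lambda\in[0,1]$. ∎

*Proof of Lemma 2.4.* Write $V_A,V_B$ for the variances of the two witnesses.

(a) Let $R_A^2=V_A+\lambda^2\|y_A\|^2+\xi$, and define $R_B$ likewise. By (1), $A$ lies within distance $R_A$ of $o+\alpha y_A$, and similarly for $B$. Hence
$$D(A,B)\le\alpha\|y_A-y_B\|+R_A+R_B.$$
Apply Cauchy–Schwarz with weights $c^2-1,1,1$. Using $\alpha^2/(c^2-1)=\alpha\lambda$ and $\alpha\lambda+\lambda^2=\lambda$, we get
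$$\begin{aligned}D(A,B)^2&\le(c^2+1)\big(\alpha\lambda\|y_A-y_B\|^2+R_A^2+R_B^2\big)\\&=(c^2+1)\big(\varphi_A+\varphi_B+2\xi-2\alpha\lambda\langle y_A,y_B\rangle\big).\end{aligned}$$
Centrality gives $\lambda\|y_A\|^2\le1$ and $\lambda\|y_B\|^2\le1$, so $-2\alpha\lambda\langle y_A,y_B\rangle\le2\kappa$. The last bracket is therefore at most $(1+2\kappa)+2\kappa+2\kappa$.

(b) Draw $a$ and $b$ independently from the two witnesses. Then
$$\begin{aligned}1\ge\mathbb E\|a-b\|^2&=V_A+V_B+\|y_A-y_B\|^2\\&=\varphi_A+\varphi_B+\alpha(\|y_A\|^2+\|y_B\|^2)-2\langle y_A,y_B\rangle.\end{aligned}$$
Since neither cluster is central,
$$2\langle y_A,y_B\rangle\ge2\kappa+\alpha(\|y_A\|^2+\|y_B\|^2).$$
The right side exceeds $2\alpha\|y_A\|\|y_B\|$, which gives the first claim. The left side is at most $\|y_A\|^2/\alpha+\alpha\|y_B\|^2$, which gives the second.

(c) Let $\mu$ be the witness of $A$, let $\nu$ be any distribution on $A$, and let $x=\|m_\nu-m_\mu\|$. By (1) and (4), $\Phi_o(\nu)\le\varphi_A+\xi-\alpha x^2$. Also $\langle m_\nu-o,v\rangle\ge\zeta-x$. Therefore
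$$\begin{aligned}\Phi_{o+\alpha\zeta v}(\nu)&=\Phi_o(\nu)-2\lambda\alpha\zeta\langle m_\nu-o,v\rangle+\lambda\alpha^2\zeta^2\\&\le\varphi_A+\xi-\alpha x^2+2\lambda\alpha\zeta x-2\lambda\alpha\zeta^2+\lambda\alpha^2\zeta^2\\&=\varphi_A+\xi-\alpha(x-\lambda\zeta)^2-\alpha\lambda\zeta^2.\end{aligned}$$
Maximize over $\nu$ and use $\varphi_A\le F_A(o)$. ∎

*Proof of Lemma 2.5.* The directions of the listed clusters have pairwise inner products below $-\kappa$. If there are $M$ of them, then $0\le\|\sum u_C\|^2\le M-\kappa M(M-1)$, so $M\le1+1/\kappa$. This gives the time bound for both steps.

Pairs matched in step 1 satisfy $D^2\le G$ by Lemma 2.4(a). In step 2, let $R=\max_{b\in B}\|b-m\|$. By (1), $A$ lies within $\sqrt{V+\xi}$ of $m$. A matched pair therefore satisfies
$$D(A,B)^2\le(\sqrt{V+\xi}+R)^2\le2(V+\xi+R^2)\le2(1+\xi)\le G.$$

Finally, suppose that $A$ is central, $B$ is close to $A$, and both end up unmatched. Then $A$ was processed in step 2. Every $b\in B$ satisfies $V+\|b-m\|^2=\mathbb E\|a-b\|^2\le1$, where $a$ is drawn from the witness used in that step. So $B$ passed the test and $A$ was matched, a contradiction. ∎

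### A.2 Proofs for the hashing procedure

We may assume that $d\ge2$ and that $n$ exceeds a suitable constant.

*Proof of Lemma 2.6.* Let $b=\sqrt{(1+\alpha)/2}$, so that $1/b^2-1=\rho$. Let $w$ be the unit vector in direction $u_A+u_B$. Then $\langle w,u_A\rangle=\langle w,u_B\rangle\ge b$. Take $\theta\in(0,b)$ and $t$ large. Below, $T$ denotes the active set before the Split.

**The pivots.** Call $C\in T$ a *survivor* if it is not removed in step 1. Since $A$ is not crowded, it survives with probability at least $3/4$.

Let $x_C$ be the fraction of $C'\in T$ with $\langle u_C,u_{C'}\rangle\ge\eta$. Count the ordered pairs of survivors, including pairs $(C,C)$, whose directions have inner product at least $\eta$. The expected count is at most
$$\sum_{C\in T}(1-x_C)^s\,x_C|T|\le|T|^2/s.$$
So with probability at least $1/2$, $A$ survives and the count is at most $4|T|^2/s$. Fix such a choice of pivots.

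Let $X$ be the set of survivors with $\langle u_C,w\rangle>\theta$. Then
$$\theta^2|X|^2\le\Big\|\sum_{C\in X}u_C\Big\|^2\le\eta|X|^2+4|T|^2/s.$$
Since $\eta=\theta^2/2$, this gives $|X|\le(\sqrt8/\theta)\,e^{-t^2/2}|T|$.

**The Gaussian vectors.** Let $\Pi$ be the orthogonal projection onto a two-dimensional subspace containing $u_A$ and $u_B$. Let $E_j$ be the event that none of $g_1,\dots,g_{j-1}$ accepts $A$ or $B$, and that
$$\Big\|\Pi g_j-\frac{t+1}{b}\,w\Big\|\le1.$$
On $E_j$ the vector $g_j$ accepts both clusters, so $A,B\in S_j$. In particular, the events $E_j$ are disjoint.

A Gaussian vector accepts a given cluster with probability at most $e^{-t^2/2}$. The first condition of $E_j$ thus has probability at least $1-2Je^{-t^2/2}\ge1/2$. Bounding the Gaussian density from below on a unit disc gives
$$\Pr[E_j]\ge\tfrac14\exp\Big(-\tfrac12\big(\tfrac{t+1}b+1\big)^2\Big).$$

Condition on $E_j$. A survivor $C\notin X$ has $\langle\Pi g_j,u_C\rangle\le\theta(t+1)/b+1$. The remaining part of $\langle g_j,u_C\rangle$ is a centered Gaussian of variance at most $1$, independent of $E_j$. So $g_j$ accepts $C$ with probability at most
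$$r_0=\exp\Big(-\tfrac12\big(t-\tfrac{\theta(t+1)}b-1\big)^2\Big).$$
By Markov's inequality, with conditional probability at least $1/2$ it accepts at most $2r_0|T|$ such survivors.

**The constants.** We have shown that the required bucket is created with probability at least $\pi$, where
$$\pi=\frac J{16}\exp\Big(-\tfrac12\big(\tfrac{t+1}b+1\big)^2\Big),\qquad r=2r_0+\frac{\sqrt8}\theta e^{-t^2/2}.$$
For fixed $\theta$ and $t\to\infty$,
$$\ln(2/\pi)=(\rho+o(1))\frac{t^2}2,\qquad\ln(1/r)=\big((1-\theta/b)^2+o(1)\big)\frac{t^2}2.$$
Choose $\theta$ so that $\rho/(1-\theta/b)^2<\rho+\delta/2$. For large enough $t$ we then have $r<1$ and $\pi\ge2r^{\rho+\delta/2}$. ∎

*Proof of Lemma 2.7.* Fix a close pair $A,B$.

**The initial bucket.** One hash function of step 1 separates two points at distance at most $1$ with probability at most $1/\omega$. It gives equal values to two points at distance more than $4\omega$ with probability at most $\Pr[|\mathcal N(0,1)|\le1/4]\le1/4$.

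So $A$ and $B$ start in the same bucket with probability at least $n^{-\delta/2}/2$. The bucket of $A$ contains a representative farther than $4\omega$ from that of $A$ with probability at most $n\cdot n^{-2}$. Hence, with probability $\Omega(n^{-\delta/2})$, they start together in a bucket that satisfies
$$F_A(o)\le(4\omega+2)^2\le K\xi,\qquad|T|\le n\le r^{-h}.$$

**The rounds.** We prove the following claim by induction on $i+j$, for integers $i,j\ge0$.

> Suppose that at least $i+j+1$ rounds remain, and that some bucket has $A\in T$, $B\in S$, $F_A(o)\le i\xi$ and $|T|\le r^{-j}$. Then the pair is served with probability at least $(8s)^{-i}\,r^{j(\rho+\delta/2)}$.

If $A$ or $B$ is central, the pair is served in the current round. Otherwise Lemma 2.4(b) applies, and there are two cases.

*Case 1: $A$ is crowded.* With probability at least $1/(8s)$, the bucket performs Move with a cluster $C$ such that $\langle u_A,u_C\rangle\ge\eta$. Then $\langle y_A,u_C\rangle\ge\eta\sqrt{2\alpha\kappa}=\zeta$. By Lemma 2.4(c), $F_A$ drops by at least $\alpha\lambda\zeta^2-\xi=\xi$, while $S$ and $T$ are unchanged. Since $F_A\ge0$, we must have $i\ge1$, and the claim for $(i-1,j)$ applies.

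*Case 2: $A$ is not crowded.* With probability at least $r^{\rho+\delta/2}$, the bucket performs Split with the outcome described in Lemma 2.6. The center is unchanged. The new active set contains $A$ and has size at most $r^{-(j-1)}$. So $j\ge1$, and the claim for $(i,j-1)$ applies.

In particular, neither case is possible when $i=j=0$, which gives the base of the induction. Now take $(i,j)=(K,h)$. Since $K$ and $s$ are constants and $r^h\ge r/n$, the claim gives probability $\Omega(n^{-\rho-\delta/2})$. Multiplying by the probability of a good initial bucket proves the lemma. ∎

*Proof of Proposition 2.2.* In each round of a trial, a cluster belongs to at most one bucket. By Lemmas 2.3 and 2.5, and because $s$ and $J$ are constants, a round takes time $O(nd)$. A trial therefore takes time $nd\log^{O(1)}n$.

By Lemma 2.7 and a union bound, $O(n^{\rho+\delta}\log(n/f))$ trials serve all close pairs with probability at least $1-f$. By Lemma 2.5, the matching then covers scale $1$, and all its pairs satisfy $D^2\le G$. ∎

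### A.3 Running time and correctness of the main algorithm

*Proof of Lemma 2.8.* Draw $g_1,\dots,g_M\in\mathbb R^d$ with independent symmetric $p$-stable entries, normalized so that $\mathbb E\,e^{\mathrm i\langle g_j,x\rangle}=e^{-\|x\|_p^p}$. Compute all inner products with the input points once. Define
$$\psi'_\tau(x)=(2\varepsilon M)^{-1/2}\Big(\exp\big(\mathrm i\,\varepsilon^{1/p}\langle g_j,x\rangle/\tau\big)\Big)_{j\le M}\in\mathbb C^M\cong\mathbb R^{2M}.$$

Put $v=\|x-y\|_p^p/\tau^p$. The quantity $\|\psi'_\tau(x)-\psi'_\tau(y)\|_2^2$ is an average of $M$ independent variables in $[0,2/\varepsilon]$, with mean $(1-e^{-\varepsilon v})/\varepsilon$. By Hoeffding's inequality, $M=O(\varepsilon^{-4}\log(n\Delta))$ makes all these averages accurate to $\pm\varepsilon$ with the required probability.

Set $\psi_\tau=\psi'_\tau/\sqrt{1+\varepsilon}$. The first claim follows because the mean is at most $v$. In the second claim, the hypothesis gives $(1-e^{-\varepsilon v})/\varepsilon\le(1+\varepsilon)G+\varepsilon$, and hence $v\le G+O(\varepsilon)$. ∎

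*Proof of Theorem 1.1.* We may assume $\delta\le1$. Choose $c$ with
$$1<c^2<\gamma^p-1,\qquad\frac1{2c^2-1}\le\frac1{2\gamma^p-3}+\frac\delta2.$$
Choose $\kappa$ so that $G<\gamma^p$. Then choose $\varepsilon$ so that $(G+O(\varepsilon))(1+\varepsilon)^p\le\gamma^p$, with the constant from Lemma 2.8.

Use Proposition 2.2 with $\delta/2$ in place of $\delta$ and with $f=1/(2n|\mathcal I|\lceil2\log_2n\rceil)$. Each call uses fresh randomness on a partition that is already fixed. So with probability at least $1-1/n$, the embedding and all the calls succeed.

**Correctness.** While $\tau$ is being processed, all cluster distances are at least $\tau/(1+\varepsilon)$. For $\tau=1$ this is the assumption on the input. For later values it follows from Lemma 2.1 at the preceding scale, since merges never decrease the smallest cluster distance.

Every pair merged at scale $\tau$ satisfies
$$D^p\le(G+O(\varepsilon))\tau^p\le\big(\gamma\tau/(1+\varepsilon)\big)^p,$$
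so each merge is $\gamma$-approximate. The last scale is at least $\Delta$, so a single cluster remains.

**Running time.** The embedding takes time $\widetilde O(nd)$. It is followed by $O(\log n\log(2\Delta))$ calls to Proposition 2.2, each in dimension $O(\log(n\Delta))$. This gives the stated bound. ∎

### A.4 Proofs for the lower bounds

*Proof of Lemma 3.1.* Compare two points of the form (2). Level $j$ contributes to their squared distance as follows:

- $0$, if the two nodes have the same name and sign;
- $W_{j+1}-W_j$, if they have different names;
- $2(W_{j+1}-W_j)$, if they have the same name and opposite signs.

Points of different groups receive a further $\beta$.

In (a), the names differ exactly at levels $0,\dots,l-1$. In (b), they differ at every level below the root, because the first entry of a name lies in the support of its tree's pattern.

For (c), let $\sigma_i(a)=+1$ and $\sigma_j(a)=-1$. Let $q$ and $q'$ be nodes of trees $i$ and $j$, respectively, at level $l\ge1$. Each has a child named $(a,q,q')$, and these two children have opposite signs. Repeating the argument from these children leads to two leaves with equal names and opposite signs at all levels below $l$. Their squared distance is at least $\beta+2W_l$. For $l=0$ the bound $\beta$ is immediate. ∎

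*Proof of Lemma 3.2.* Generate one coordinate as follows. Draw independent uniform signs $\chi(i)$ for the groups and $\chi(q)$ for the names. With probability $\beta/(\beta+1)$, give every point the sign $\chi(i)$ of its group. Otherwise select one level $l$, with overall probability $(W_{l+1}-W_l)/(\beta+1)$, and give every point the sign $s_l\chi(q_l)$.

By the three cases in the previous proof, two points $x,x'$ receive different signs with probability $\|x-x'\|^2/(2(\beta+1))$. Take $O(\log n)$ independent coordinates, write the signs as bits, and apply Hoeffding's inequality to every pair. ∎

*Proof of Lemma 3.3.* We compute with the squared distances of Lemma 3.1. The argument uses finitely many strict inequalities between constants, so it tolerates a small enough error $\pm\varepsilon$.

Say that the execution is in *stage $l$*, for $l<L$, if:

- every cluster is a union of $l$-blocks inside a single $(l+1)$-block; and
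- some $(l+1)$-block contains at least two clusters.

The execution starts in stage $0$. In stage $l$ the smallest value is at most $W_{l+1}$, so the next merge has value at most $\Gamma W_{l+1}$.

Two clusters in different $(l+1)$-blocks of one group have value at least $W_{l+2}$. Two clusters in conflicting groups have value at least $\beta+2W_l$. Both kinds of merge are excluded by (3). So the next merge either stays inside an $(l+1)$-block or joins compatible groups.

In the first case the execution remains in stage $l$, enters a later stage, or reaches the partition into groups. The second case requires $\beta+1\le\Gamma W_{l+1}\le\Gamma$. Both claims follow. ∎

*Proof of Theorem 1.2.* Since $\gamma^p<2$, we can choose $\beta>0$ with $\beta+2>\gamma^p(\beta+1)$. Put $W_l=(2/3)^{L-l}$ for $1\le l\le L$, with $L$ large enough that $W_1<\beta$.

Then (3) holds with $\Gamma=1$, because $\beta>W_1$ and $2W_l>W_{l+1}$ for $l\ge1$. Also $\beta+1>1$. By Lemma 3.3, exact Complete-Linkage passes through the partition into groups, however it breaks ties.

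Give this partition to the supposed algorithm. Up to $\pm\varepsilon$, compatible groups have value $\beta+1$ and conflicting groups have value at least $\beta+2$. So for small $\varepsilon$, if an orthogonal pair exists, every $\gamma$-approximate merge identifies one. Testing the returned pair decides the instance with bounded error in time $N^{2-\delta}\log^{O(1)}N$, where we assume $\delta<1$. This works for every constant $C$, contradicting OVH. ∎

*Proof of Theorem 1.3.* Take $\Gamma=5/3$, $L=3$, $\beta=0.49$ and $(W_1,W_2,W_3)=(0.25,\,0.59,\,1)$. Then
$$\Gamma W_1<0.417,\qquad\Gamma W_2<0.984,\qquad\Gamma W_3<1.667.$$
The first part of (3) holds because $W_2=0.59$ and $W_3=1$. The second holds because $\beta+2W_l$ equals $0.49$, $0.99$ and $1.67$ for $l=0,1,2$. In addition,
$$\beta+2=2.49>2.484>\Gamma(\beta+1).$$

Suppose that an orthogonal pair exists, and consider any $\gamma$-approximate execution with $\gamma^p\le\Gamma$. By Lemma 3.3, either its first merge across groups joins compatible groups, or it reaches the partition into groups. In the latter case, the last inequality forces the next merge to join compatible groups, provided $\varepsilon$ is small enough. Either way, the output tree has a node whose two children lie inside two compatible groups.

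For each internal node of the output tree, take one leaf below each child, and test whether the corresponding input vectors form an orthogonal left–right pair. This takes time $O(n\log n)$ and finds an orthogonal pair if and only if one exists. As before, an algorithm running in time $O(n^{2-\delta})$ would contradict OVH. ∎
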